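# A Feasible Approximation Scheme for Bounded Monotone Complementarity Problems with a Gaussian Perturbation of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed complementarity problems and variational inequalities on a closed convex subset of $[-1,1]^n$ whose function is given in the form $F_0(x)+\sigma Gx$. Here $F_0$ is an arbitrary continuous monotone map, $\sigma>0$ is arbitrary, and $G$ has independent $N(0,1/n)$ entries drawn after the other data are fixed. Such problems need not be monotone or have $P_0$ Jacobians. For each fixed $\varepsilon>0$, we give a randomized algorithm that finds, with probability tending to one, a feasible point whose residual is at most $\varepsilon\sigma$ in every component. It uses polynomially many real operations and approximate solutions of strongly monotone subproblems. The degree of the polynomial depends on $\varepsilon$. The main tool is a smoothing of monotone maps, modelled on mean curvature flow, whose estimates do not depend on the dimension.

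**Key words.** Mixed complementarity problems – nonmonotone problems – random matrices – feasible methods – approximation schemes

## 1. Introduction

The global theory of descent methods for complementarity problems rests on monotonicity and its relatives. Ferris, Kanzow and Munson [7] globalize any feasible, locally fast method by projected gradient steps on a Fischer–Burmeister merit function. Their accumulation points are stationary for every smooth problem, but are shown to be solutions only under a $P_0$ condition on the Jacobian. Their code nevertheless solves nearly all of a large test collection. This raises the question whether a large loss of monotonicity is an obstacle in itself, or only when it has a special structure.

We show that a random linear loss of monotonicity, of any size, is no obstacle to approximate solution on a bounded set.

Let $K\subseteq[-1,1]^n$ be nonempty, closed and convex. We call $x\in K$ an *$\alpha$-solution* for $F:K\to\mathbb R^n$ if there is a vector $e$ with $\|e\|_\infty\le\alpha$ such that
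$$(F(x)+e)^T(z-x)\ge0\qquad\text{for all }z\in K.$$
For a box $K=[l,u]$ and $\alpha=0$, this is the mixed complementarity problem. We consider
$$F(x)=F_0(x)+\sigma Gx, \tag{1}$$
where $F_0$ is continuous and monotone on $K$, $\sigma>0$, and $G$ has independent $N(0,1/n)$ entries. The data $K,F_0,\sigma$ are fixed before $G$ is drawn, and the algorithm knows the splitting (1).

Our main result is Theorem 3. For fixed $\varepsilon$, an $\varepsilon\sigma$-solution can be found with probability tending to one, using $O(n^{\mathrm{poly}(1/\varepsilon)})$ operations and calls to a solver for strongly monotone problems. If $K$ is a box and $F_0/\sigma$ has a polynomially bounded Lipschitz constant, this amounts to polynomially many evaluations of $F_0$, all at feasible points.

The $P_0$ theory does not cover (1). For example, if $F_0$ is affine with a skew-symmetric matrix, about half of the diagonal entries of $F'$ are negative. Randomness is also essential. With a worst-case matrix of bounded norm in place of $G$, the task is PPAD-hard for small constant $\varepsilon$, even for constant $F_0$ [14]. With $-I$ in place of $G$, every $\sigma$-Lipschitz map has the form (1), and the fixed point problems constructed in [13] require exponentially many evaluations.

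Earlier work on random instances mainly concerns fully random or separable models. Random bimatrix games are treated in [2], and random complementarity problems in a monotone regime in [1]. For separable network models, [17,21] predict exponentially many equilibria beyond a critical coupling strength. State evolution describes iterations with nonseparable nonlinearities [3], but does not make them converge when they are unstable.

The closest algorithms are the incremental methods for spin glasses of Subag [18] and Montanari [11]; see also [9,15]. Montanari and Subag [12] use such ideas to solve random polynomial equations. From this line of work we take the plan of following an initial iteration by many small, nearly orthogonal steps. These methods rely on rotational symmetry or on a one-dimensional differential equation. Neither is available when $F_0$ and $K$ are arbitrary, and we know of no earlier guarantee in this generality.

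Section 2 rewrites the problem as an equation. Section 3 constructs a martingale that ends near the graph of a given monotone map. It is a discrete version of the stochastic representation of mean curvature flow of Soner and Touzi [16]. The preservation of monotonicity is analogous to the preservation of contraction properties under that flow [19]. Our proofs borrow the monotonicity argument for forward-backward equations [8] and the idea behind a scalar martingale estimate in [10]. Section 4 states the algorithm, which uses Bolthausen's conditioning technique [4] to keep the martingale near the graph of the random matrix. Section 5 proves the main result.

We use the normalized inner products $\langle v,w\rangle=v^Tw/n$ for vectors and $\langle A,B\rangle=\operatorname{tr}(A^TB)/n$ for matrices. Both induced norms are written $|\cdot|$, while $\|A\|$ is the spectral norm. The symbol $\Delta$ denotes the difference between two values of a quantity. The letter $\beta$ denotes a standard Gaussian vector, so that $E|A\beta|^2=|A|^2$.

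The Gaussian Poincaré inequality [5] states that
$$E|\varphi(\beta)-E\varphi(\beta)|^2\le E|\varphi'(\beta)|^2,\qquad \operatorname{Var}\psi(\beta)\le \ell^2/n, \tag{2}$$
for Lipschitz $\varphi:\mathbb R^n\to\mathbb R^n$ and for real $\psi$ that is $\ell$-Lipschitz with respect to $|\cdot|$. We also use two standard norm bounds [20]. First, $\|G\|\le3$ with probability tending to one. Second, an $n\times k$ standard Gaussian matrix with $k\ge n$ has mean squared spectral norm $O(k)$.

Implied constants may depend on $\varepsilon$ and on parameters chosen from it, but not on $n,K,F_0,\sigma$. The term $o(1)$ denotes a quantity whose norm tends to zero in probability, uniformly in $K,F_0,\sigma$. We count real operations and Gaussian samples, and charge $O(n^3)$ for a singular value decomposition.

## 2. Equation Reformulation

Fix $\varepsilon\in(0,1]$. After dividing $F$ by $\sigma$, we may assume $\sigma=1$. Put
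$$H=-G,\qquad \gamma=\varepsilon/4,\qquad L=2/\gamma .$$
For $y\in\mathbb R^n$, the map $x\mapsto F_0(x)+\gamma x-y$ is strongly monotone. It therefore has a unique exact solution $R(y)\in K$ [6]. Adding the defining inequalities for two values of $y$ gives
$$\langle\Delta R,\Delta y\rangle\ge\gamma|\Delta R|^2. \tag{3}$$

Like the framework of [7], ours is built around an existing solver. **Algorithm A** is any method that, given $y$, returns a $(1/n)$-solution for $x\mapsto F_0(x)+\gamma x-y$. It does not see $G$, and it is our only access to $F_0$ and $K$.

**Proposition 1.** *Let Algorithm A return $x$ on input $y$. Then $|x-R(y)|\le1/(\gamma n)$, and $x$ is an $\alpha$-solution for $F$ with $\alpha=\|y-Hx\|_\infty+\gamma+1/n$.*

*Proof.* We have $x=R(y-e)$ with $\|e\|_\infty\le1/n$, so (3) gives the first claim. The second follows from
$$F(x)=[F_0(x)+\gamma x-y]+(y-Hx)-\gamma x.\qquad\square$$

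It thus suffices to solve $y=HR(y)$ approximately. Let $\mu\in(0,1/(2L)]$ be a constant to be chosen later. Let $\mathcal U$ be the class of maps $v:\mathbb R^n\to\mathbb R^n$ satisfying
$$\langle\Delta v,\Delta y\rangle\ge L^{-1}|\Delta v|^2+\mu|\Delta y|^2,\qquad |v(y)-2\mu y|\le1. \tag{4}$$
Such maps are $L$-Lipschitz, and the symmetric parts of their Jacobians lie between $\mu I$ and $\mu^{-1}I$. The map
$$u(y):=R(y)+2\mu y$$
belongs to $\mathcal U$, by (3) and the bound $L^{-1}|\Delta u|^2\le\gamma|\Delta R|^2+4\gamma\mu^2|\Delta y|^2$.

## 3. Smoothing of Monotone Maps

We smooth a map by averaging it over a Gaussian step that is isotropic along its own graph, in a metric depending on a parameter $\theta\in[0,1]$.

Let $\mathcal D$ be the convex set of matrices $D$ with $D+D^T\succeq0$ and $\|D\|\le L$. A pair $(C,P)$ of $n\times n$ matrices is a *$\theta$-frame* if $P=DC$ for some $D\in\mathcal D$, the matrix $C+\theta P$ is symmetric positive definite, and
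$$C^TC+\theta^2P^TP=I. \tag{5}$$
Then $C$ is invertible, $\|C\|\le1$ and $\|P\|\le L$. If $\theta=0$, then $C=I$.

For any square matrix $B$, put $\Theta(B)=(2I-\hat B^T\hat B)^{1/2}$, where $\hat B$ is obtained by truncating the singular values of $B$ at one. Part (b) of the next lemma is the fact on which the construction rests.

**Lemma 1.**

*(a) $\Theta$ is nonexpansive with respect to $|\cdot|$.*

*(b) Any two $\theta$-frames satisfy $\langle\Delta C,\Delta P\rangle\le0$.*

*(c) For each $D\in\mathcal D$ there is exactly one $\theta$-frame with $P=DC$. It is Lipschitz in $\theta$, with a constant depending only on $L$.*

*Proof.* (a) Truncation is the projection onto a convex set, so we may assume $\|B_1\|,\|B_2\|\le1$. Then $A_i=\Theta(B_i)\succeq I$, and
$$A_1\Delta A+\Delta A\,A_2=\Delta(A^2)=-(B_1^T\Delta B+\Delta B^TB_2).$$
Taking the inner product with $\Delta A$ yields $2|\Delta A|\le|\Delta(A^2)|\le2|\Delta B|$.

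(b) The case $\theta=0$ is clear. Otherwise put $A=C+\theta P$ and $B=C-\theta P$. Then
$$A^2+B^TB=2I,\qquad A^2-B^TB=2\theta\, C^T(D+D^T)C\succeq0 .$$
Hence $\|B\|\le1$ and $A=\Theta(B)$. By (a), $4\theta\langle\Delta C,\Delta P\rangle=|\Delta A|^2-|\Delta B|^2\le0$.

(c) Equation (5) is equivalent to $CC^T=(I+\theta^2D^TD)^{-1}$. The frame is therefore given by
$$C=(I+\theta D)^{-1}A,\qquad A=\big[(I+\theta D)(I+\theta^2D^TD)^{-1}(I+\theta D)^T\big]^{1/2}.$$
Both inverses have spectral norm at most one, and $A\succeq I$. The Lipschitz bound follows from $2|\Delta A|\le|\Delta(A^2)|$. $\square$

For $v\in\mathcal U$ and $h>0$, define
$$\bar v(y,C)=E\,v(y+hC\beta),\qquad \Xi(y,C)=h^{-1}E\big[v(y+hC\beta)\beta^T\big].$$
Write $Y=y+hC\beta$ and compare two pairs $(y,C)$, using the same $\beta$. By (4) and Bessel's inequality,
$$\begin{aligned}\langle\Delta\bar v,\Delta y\rangle+h^2\langle\Delta\Xi,\Delta C\rangle&=E\langle\Delta v(Y),\Delta Y\rangle\\&\ge L^{-1}\big(|\Delta\bar v|^2+h^2|\Delta\Xi|^2\big)+\mu\big(|\Delta y|^2+h^2|\Delta C|^2\big).\end{aligned} \tag{6}$$
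In particular, $(y,hC)\mapsto(\bar v,h\Xi)$ is $L$-Lipschitz. For invertible $C$, Gaussian integration by parts gives
$$\Xi(y,C)=DC,\qquad D=E\,v'(Y)\in\mathcal D. \tag{7}$$

**Proposition 2.** *For each $y$ there is exactly one $\theta$-frame $(C(y),P(y))$ with $P(y)=\Xi(y,C(y))$. Put $\mathcal S_{\theta,h}v(y)=\bar v(y,C(y))$ and $Y=y+hC(y)\beta$. Then:*

*(a) $\mathcal S_{\theta,h}v\in\mathcal U$ and $\langle\Delta\mathcal S_{\theta,h}v,\Delta y\rangle\ge E\langle\Delta v(Y),\Delta Y\rangle$.*

*(b) For $0<h_0\le h\le2$, the quantities $\mathcal S_{\theta,h}v(y)$, $C(y)$ and $P(y)$ are Lipschitz in $(v,y,\theta,h)$, where maps are compared by $\sup_y|v(y)-\tilde v(y)|$. The constant depends only on $\mu$ and $h_0$.*

*Proof.* Uniqueness follows from (6) with $\Delta y=0$ and Lemma 1(b). For $\theta=0$, existence follows from (7).

Let $\theta>0$. By (6), the map $C\mapsto C+\theta\Xi(y,C)$ is strongly monotone and Lipschitz, so $C+\theta\Xi(y,C)=A$ has a unique solution for every $A$. Put $B(A)=C-\theta\Xi=2C-A$. Then
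$$|\Delta A|^2-|\Delta B|^2=4\theta\langle\Delta C,\Delta\Xi\rangle\ge2\theta\mu|\Delta A|^2. \tag{8}$$
Thus $A\mapsto\Theta(B(A))$ is a contraction. Its fixed point satisfies $A\succeq I$.

The corresponding $C$ is invertible. Indeed, if $Cw=0$, then $\beta^Tw$ is independent of $C\beta$, so $\Xi w=0$ and $Aw=0$. Now (7) gives $B^TB\preceq A^2=2I-\hat B^T\hat B$. This excludes singular values of $B$ above one. Hence $A^2+B^TB=2I$, and $(C,\Xi)$ is a frame.

Part (a) follows from (6), Lemma 1(b) and $EY=y$.

For (b), change the data by at most $\alpha$, and let $(\tilde C,\tilde D\tilde C)$ be the new solution. Let $(C_1,P_1)$ be the frame of $\tilde D$ for the old value of $\theta$. By Lemma 1(c), it is within $O(\alpha)$ of the new solution. The function $\Xi$ is Lipschitz in $(v,y,h,C)$ for bounded $|C|$, by (6), Bessel's inequality and $\Xi(y,0)=0$. Hence $|P_1-\Xi(y,C_1)|=O(\alpha)$. By (6) and Lemma 1(b),
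$$\mu|C_1-C|^2\le\langle\Xi(y,C_1)-P,\,C_1-C\rangle\le\langle\Xi(y,C_1)-P_1,\,C_1-C\rangle .$$
So $|C_1-C|=O(\alpha)$, and the remaining bounds follow. $\square$

We now iterate this operation. Fix $m\ge2$ and a parameter
$$\omega=(q,T,\theta_1,\dots,\theta_{m-1})\in\Omega:=[0,2]\times[1/m,2]\times[0,1]^{m-1}.$$
Put $\theta_0=0$ and $h=\sqrt{T/m}$. Define $u_m=u$ and $u_j=\mathcal S_{\theta_j,h}u_{j+1}$, with frames $(C_j(\cdot),P_j(\cdot))$.

Let $Y_0\sim N(0,qI)$ and the standard Gaussian vectors $\beta_0,\dots,\beta_{m-1}$ be independent. Write $C_j,P_j$ for the frames at $Y_j$, and define
$$Y_{j+1}=Y_j+hC_j\beta_j,\qquad Z_{j+1}=Z_j+hP_j\beta_j,\qquad Z_0=u_0(Y_0). \tag{9}$$
Then $X_j=u_j(Y_j)$ is a martingale. Moreover, $E|Y_j|^2\le4$ and $E|X_j|^2\le(1+4\mu)^2<2$.

Let $E_j$ denote expectation given $Y_0,\beta_0,\dots,\beta_{j-1}$, and put
$$U_j=u_j'(Y_j),\qquad D_j=E_jU_{j+1}.$$
These derivatives exist almost surely, because $u_0$ is smooth and $Y_j$ has a density for $j\ge1$. By (7), $P_j=D_jC_j$.

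The first main result of this section says that $(Y_m,Z_m)$ lies near the graph of $u$, for a number of steps independent of $n$.

**Theorem 1.** *For every $\omega\in\Omega$, we have $E|u(Y_m)-Z_m|^2\le36\mu^{-6}/m$.*

*Proof.* The difference $u(Y_m)-Z_m$ is the sum of the martingale differences $X_{j+1}-X_j-hD_jC_j\beta_j$. By (2) and $\|C_j\|\le1$,
$$E|u(Y_m)-Z_m|^2\le h^2\mathcal E,\qquad \mathcal E:=\sum_{j<m}E|U_{j+1}-D_j|^2 .$$
It suffices to show that $\mathcal E\le18\mu^{-6}$.

The Lipschitz map $C_j(\cdot)$ is almost surely differentiable at $Y_j$. Let $J_j$ be the Jacobian of $y\mapsto y+hC_j(y)\beta_j$ there, so that $E_jJ_j=I$. Let $V_j$ be the symmetric part of $U_j$. Passing to the limit in difference quotients in the definition of $u_j$ and in Proposition 2(a), we obtain by dominated convergence
$$U_j=E_j[U_{j+1}J_j],\qquad V_j\succeq E_j[J_j^TV_{j+1}J_j]. \tag{10}$$

Put $Q_j=V_j^{-1}$, $\bar Q_j=E_jQ_{j+1}$ and $\Lambda_j=Q_{j+1}\bar Q_j^{-1}$. The spectra of $Q_j$ and $\bar Q_j$ lie in $[\mu,\mu^{-1}]$. Expanding and using (10), we find
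$$E_j\big[(J_j-\Lambda_j)^TV_{j+1}(J_j-\Lambda_j)\big]=E_j[J_j^TV_{j+1}J_j]-\bar Q_j^{-1}\preceq Q_j^{-1}-\bar Q_j^{-1}.$$
The left side is positive semidefinite, so $\bar Q_j\succeq Q_j$. Taking traces gives
$$E_j|J_j-\Lambda_j|^2\le\mu^{-3}\operatorname{tr}(\bar Q_j-Q_j)/n .$$
Since $|\bar Q_j|\ge|Q_j|$, we also have
$$E_j|\Lambda_j-I|^2\le\mu^{-2}E_j|Q_{j+1}-\bar Q_j|^2\le\mu^{-2}\big(E_j|Q_{j+1}|^2-|Q_j|^2\big).$$
In expectation, each of these bounds telescopes to at most $\mu^{-4}$. Therefore
$$\sum_{j<m}E|J_j-I|^2\le4\mu^{-4}. \tag{11}$$

By (10), $U_j-D_j=E_j[(U_{j+1}-D_j)(J_j-I)]$. As $\|U_j+D_j\|\le2/\mu$, it follows that
$$|U_j|^2-|D_j|^2\le2\mu^{-1}E_j\big[\,|U_{j+1}-D_j|\,|J_j-I|\,\big].$$
Now $\mathcal E=\sum_jE(|U_{j+1}|^2-|D_j|^2)$. Telescoping, the Cauchy–Schwarz inequality and (11) give
$$\mathcal E\le\mu^{-2}+4\mu^{-3}\sqrt{\mathcal E}\le\mu^{-2}+8\mu^{-6}+\mathcal E/2 .$$
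Hence $\mathcal E\le18\mu^{-6}$. $\square$

**Lemma 2.** *If $\psi$ is real and $O(1)$-Lipschitz with respect to $|\cdot|$, then $\operatorname{Var}\psi(Y_j,Z_j)=O(1/n)$.*

*Proof.* For $j=0$ this is (2). Given $(Y_j,Z_j)$, the variance of $\psi(Y_{j+1},Z_{j+1})$ is $O(1/n)$ by (2). Its conditional mean is an $O(1)$-Lipschitz function of $(Y_j,Z_j)$ by Proposition 2(b). Induction and the law of total variance finish the proof. $\square$

In Section 4 we shall be able to match the two increments in (9) through $H$ when $|P_j|$ is close to one. Put $s_j=E|P_j|^2$, and call $\omega$ *$\delta$-balanced* if
$$\big|E|X_0|^2-q\big|\le\delta,\qquad s_0\le1+\delta,$$
and, unless $T=1/m$, also $|s_j-1|\le\delta$ for all $j<m$. For diagonal $D_j$, the equation $|P_j|=1$ also occurs in the determinant calculation of [17].

**Theorem 2.** *For each $\delta>0$ there is a finite grid $\Omega_\delta\subset\Omega$, depending only on $\mu,m,\delta$, that contains a $\delta$-balanced point for every $n$, $K$ and $F_0$.*

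*Proof.* Apply Proposition 2(b) backwards to the maps $u_j$ and then forwards to the $Y_j$ in mean square. This shows that $E|X_0|^2$ and the $s_j$ are continuous in $\omega$, with a modulus depending only on $\mu$ and $m$. It suffices to find a $0$-balanced point. We can then round it to a fine grid, leaving the value $T=1/m$ unchanged if it occurs.

By Brouwer's theorem, the map
$$\omega\mapsto\big(E|X_0|^2,\ T+s_0-1,\ (\theta_j+s_j-1)_{j\ge1}\big),$$
followed by projection onto $\Omega$, has a fixed point. There $q=E|X_0|^2$. If $\theta_j=1$, then (5) gives $s_j<1$, which is impossible at a fixed point. Hence for $j\ge1$ we have $s_j\le1$, with equality if $\theta_j>0$.

If $s_0<1$, then $T=1/m$ and we are done. Suppose $s_0\ge1$. Whenever $\theta_j=0$, the map $u_j$ is a Gaussian convolution of $u_{j+1}$, so $P_j=U_j$. For such $j\ge1$, Jensen's inequality gives
$$s_j=E|U_j|^2\ge E|D_{j-1}|^2\ge E|D_{j-1}C_{j-1}|^2=s_{j-1}.$$
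By induction, $s_j=1$ for all $j\ge1$. Bessel's inequality now yields
$$T\le h^2\sum_js_j\le E|X_m|^2<2 .$$
Thus $T$ is not at its upper bound, and $s_0=1$ as well. $\square$

## 4. Algorithmic Framework

The algorithm needs two subroutines. The first evaluates the objects of Section 3 and does not involve $H$.

**Lemma 3.** *For $\omega\in\Omega_\delta$ and any $y$, the quantities $u_j(y),C_j(y),P_j(y)$ can be computed with root mean square error $O(1/n)$, using $O(n^{3m+4})$ operations and calls to Algorithm A.*

*Proof.* Proposition 1 supplies a routine for $u_m$. Suppose that we have one for $v=u_{j+1}$, with this accuracy at every input. Write $v(y)=2\mu y+w(y)$, where $|w|\le1$. Then
$$\Xi(y,C)=2\mu C+h^{-1}E\big[w(y+hC\beta)\beta^T\big].$$
Estimate the expectation with $k=n^3$ independent samples $\beta^{(i)}$. The mean squared sampling error is at most $n/k$.

Let $e_i$ be the evaluation errors, and let $\mathbf B$ have columns $\beta^{(i)}$. Then
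$$\Big|k^{-1}\sum_ie_i\beta^{(i)T}\Big|^2\le k^{-2}\|\mathbf B\|^2\sum_i|e_i|^2 .$$
Conditioning on $\mathbf B$ shows that this has mean $O(n^{-2})$. Thus $\Xi$, and likewise $\bar v$, can be evaluated with error $O(1/n)$, uniformly in $y$ and $C$.

This settles the case $\theta_j=0$. Otherwise, iterate the contraction $A\mapsto\Theta(2C-A)$ of Proposition 2, starting from $I$. For each $A$, find $C$ by the contraction
$$C\mapsto C-(1+L)^{-2}\big(C+\theta_j\Xi(y,C)-A\big),$$
starting from zero. The initial errors are bounded. By (8) and the finiteness of the grid, both contraction factors are bounded away from one. Hence $O(\log n)$ inexact iterations of each loop give error $O(1/n)$.

Each level makes $O(n^3\log^2n)$ calls to the next, and there are at most $m$ levels. $\square$

We post-process each computed pair $(\hat C,\hat P)$. If $\theta_j>0$, we replace the stacked $2n\times n$ matrix $(\hat C;\theta_j\hat P)$ by a nearest matrix with orthonormal columns. Then (5) holds exactly and the error is still $O(1/n)$. If $\|\hat P\|>2L$, we use $(I,0)$ instead. Since $\|\cdot\|\le\sqrt n\,|\cdot|$, this last event has probability $o(1)$.

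The second subroutine extracts Gaussian vectors from $H$. We maintain subspaces $\mathcal R$ and $\mathcal L$, initially zero, on which $H$ and $H^T$, respectively, are known. The *history* consists of this information and all random numbers drawn so far. Orthogonal projections are denoted by $\Pi$.

A *right query* takes a vector $x$ determined by the history. Let $b$ be the normalization of $\Pi_{\mathcal R^\perp}x$ to $|b|=1$. If this projection vanishes, let $b$ be any unit vector in $\mathcal R^\perp$. We compute $Hb$, add $b$ to $\mathcal R$, and return
$$g=\Pi_{\mathcal L^\perp}Hb+\Pi_{\mathcal L}\zeta,$$
where $\zeta$ is a new standard Gaussian vector. A *left query* is defined in the same way with $H^T$ in place of $H$ and with the subspaces exchanged. We denote its unit vector by $f$.

**Lemma 4.** *Each query returns a standard Gaussian vector independent of the preceding history. Suppose that $O(1)$ queries precede a right query with $|x|=O(1)$ in probability and $\Pi_{\mathcal R}x=o(1)$. Then*
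$$Hx=|x|\,g+\Pi_{\mathcal L}Hx+o(1). \tag{12}$$

*Proof.* Given the history, the block of $H$ from $\mathcal R^\perp$ to $\mathcal L^\perp$ has independent $N(0,1/n)$ entries in orthonormal bases. This follows by induction: after a rotation determined by the history, a query reveals just one column or row of that block. The first claim follows.

For the second, put $x^\perp=\Pi_{\mathcal R^\perp}x=x+o(1)$. Then
$$Hx^\perp=|x^\perp|(g-\Pi_{\mathcal L}\zeta)+\Pi_{\mathcal L}Hx^\perp .$$
Now use $\Pi_{\mathcal L}\zeta=o(1)$ and the bound on $\|H\|$. $\square$

Let $(C,P)$ be determined by the history, with (5) and $\|P\|\le2L$, and with $C=I$ if $\theta=0$. Fix an integer $N$. The *matching procedure* draws independent standard Gaussian vectors $g_1,g_1'$. For $k=1,\dots,N$, it sets
$$z_k=C^Tg_k+\theta P^Tg_k',\qquad \lambda_k=Cz_k-g_k .$$
It obtains $g_{k+1}$ from a right query of $Pz_k$, and then $g_{k+1}'$ from a left query of $\lambda_k$. If $\theta=0$, it omits the left query and draws $g'_{k+1}$ afresh. Its output is $\beta=N^{-1/2}\sum_kz_k$.

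**Proposition 3.** *The output $\beta$ is standard Gaussian and independent of the preceding history. If $O(1)$ queries precede the procedure, then*
$$\big|HP\beta-|P|\,C\beta\big|\le3|P|/\sqrt N+o(1).$$

*Proof.* Let $\mathcal H_k$ be the history just before the pair $(g_k,g_k')$ is generated. By Lemma 4 and (5), $z_k$ is standard Gaussian and independent of $\mathcal H_k$. This proves the first claim.

By (5), the conditional covariance of $\lambda_k$ is $I-CC^T$, which has the same eigenvalues as $\theta^2P^TP$. Normalized Gaussian quadratic forms with bounded matrices have variance $O(1/n)$. Consequently,
$$|Pz_k|=|P|+o(1),\qquad|\lambda_k|=\theta|P|+o(1),\qquad\langle g_k',Pz_k\rangle=\theta|P|^2+o(1). \tag{13}$$

The projections of $Pz_k$ and $\lambda_k$ onto any subspace of bounded dimension determined by $\mathcal H_k$ are $o(1)$. This applies to the spaces $\mathcal R$ and $\mathcal L$ at the start of round $k$, since the directions queried in round $k-1$ are known before their answers. For $\theta>0$, the unit vector $f_k$ of the left query therefore satisfies
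$$\lambda_k=\theta|P|f_k+o(1). \tag{14}$$

We now compute $\Pi_{\mathcal L}HPz_k$ in the orthonormal basis formed by the left queries. For each basis vector $f$ other than $f_{k-1}$, the vector $H^Tf$ is determined by $\mathcal H_k$. Hence $\langle f,HPz_k\rangle=o(1)$. If $k\ge2$ and $\theta>0$, then $H^Tf_{k-1}-g_k'$ lies in $\mathcal R$ and is bounded in probability. By (13),
$$\langle f_{k-1},HPz_k\rangle=\theta|P|^2+o(1).$$
Put $\lambda_0=0$. Equations (12)–(14) give
$$HPz_k=|P|(g_{k+1}+\lambda_{k-1})+o(1).$$
This also holds for $\theta=0$, when all $\lambda_k$ vanish. Summing and using $g_k+\lambda_k=Cz_k$, we obtain
$$HP\beta-|P|\,C\beta=|P|N^{-1/2}(g_{N+1}-g_1-\lambda_N)+o(1).$$
Each of the three vectors on the right has norm at most $1+o(1)$. $\square$

We can now fix the constants. Let $c_0$ be the absolute constant in Lemma 7 below. Choose $\tau\in(0,1)$, bounded below by a constant times a power of $\varepsilon$, with $c_0L\sqrt{\tau\log(3/\tau)}\le\gamma/2$. Put
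$$\varepsilon_0=\frac{\gamma^2\sqrt\tau}{8},\qquad\mu=\frac{\varepsilon_0}{48},\qquad m=\Big\lceil\Big(\frac{72}{\mu^3\varepsilon_0}\Big)^2\Big\rceil .$$
Then choose $\delta$ and $N$ such that
$$13\sqrt\delta+\sqrt{2m}\,\big(\delta+6/\sqrt N\big)\le\varepsilon_0/4. \tag{15}$$

For $0\le t\le q$, define
$$M(t,w)=E\,u_0\big(w+\sqrt{q-t}\,\beta\big),\qquad\Gamma(t)=E\big|M(t,\sqrt t\,\beta)\big|^2 .$$
Both can be estimated up to $o(1)$ by Lemma 3, with $n$ samples for each expectation. Hats denote computed values.

**Algorithm 1** *(Feasible Approximation Scheme)*

For each $\omega\in\Omega_\delta$, perform a separate run of the following steps.

**(S.0)** *(Initialization)* Set $\mathcal R=\mathcal L=\{0\}$ and $t_0=0$. While $t_k\le q$, set
$$t_{k+1}=\max\{\hat\Gamma(t_k)+5\delta,\ t_k+\delta\}.$$
Let $p$ be the last index with $t_p\le q$.

**(S.1)** *(Starting Point)* Set $W_0=0$ and $\hat M_{-1}=0$. For $k=0,\dots,p$, compute $\hat M_k=\hat M(t_k,W_k)$, obtain $g_k$ from a right query of $\hat M_k-\hat M_{k-1}$, and set
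$$W_{k+1}=W_k+\sqrt{\min\{t_{k+1},q\}-t_k}\;g_k .$$
Put $\hat Y_0=W_{p+1}$. If $T=1/m$, set $y^0=\hat Y_0$ and go to (S.3).

**(S.2)** *(Removal of the Smoothing)* For $j=0,\dots,m-1$, compute and post-process the pair $(\hat C_j,\hat P_j)$ at $\hat Y_j$. Obtain $\beta_j$ from the matching procedure, and set $\hat Y_{j+1}=\hat Y_j+h\hat C_j\beta_j$. Finally, put $y^0=\hat Y_m$.

**(S.3)** *(Correction of Large Components)* For $k=0,\dots,\lceil\log_2n\rceil$, obtain $x^k$ from Algorithm A at $y^k$. Make a right query of $x^k$, and set $r^k=y^k-Hx^k$. Let $d^k$ be $r^k$ minus its projection onto $[-\gamma,\gamma]^n$, and set $y^{k+1}=y^k-d^k$.

Return the last $x^k$ of a run whose last $\|r^k\|_\infty$ is smallest.

## 5. Convergence and Complexity

By Theorem 2, the grid contains a $\delta$-balanced point that does not depend on $H$. We analyse the run for this point.

By Lemma 4 and Proposition 3, $Y_0:=\hat Y_0$ and the $\beta_j$ have exactly the joint law required in (9). They thus define a process to which Section 3 applies. Lemma 3, Proposition 2(b) and induction show that
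$$\hat Y_j=Y_j+o(1),\qquad\hat C_j=C_j+o(1),\qquad\hat P_j=P_j+o(1).$$
The matrix errors remain $o(1)$ after multiplication by $\beta_j$, which is independent of them.

**Lemma 5.** $|HX_0-Y_0|\le13\sqrt\delta+o(1)$.

*Proof.* The function $\Gamma$ is nondecreasing, and $\Gamma(q)=E|X_0|^2$. Since $P_0=u_0'(Y_0)$, inequality (2) gives $\Gamma(q)-\Gamma(t)\le(q-t)s_0$. By balance, $\Gamma(t)\ge t-3\delta$. Hence
$$t_{k+1}=\Gamma(t_k)+5\delta+o(1). \tag{16}$$
Also $p\le2/\delta$. The times are chosen before any query, and we condition on them.

Put $M_k=M(t_k,W_k)$, $M_{-1}=0$ and $\xi_k=M_k-M_{k-1}$. For $k\ge1$, given the history before $g_{k-1}$, the vector $\xi_k$ is a centered Lipschitz function of $g_{k-1}$. That history determines all directions queried before $\xi_k$. By (2),
$$\Pi_{\mathcal R}\xi_k=o(1),\qquad |\xi_k|^2=\Gamma(t_k)-\Gamma(t_{k-1})+o(1)=t_{k+1}-t_k+o(1).$$
Similarly, $|\xi_0|^2=t_1-5\delta+o(1)$. As $\mathcal L=\{0\}$, Lemma 4 yields
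$$HM_p=\sum_{k\le p}|\xi_k|\,g_k+o(1).$$

By (16), $q<t_{p+1}\le q+6\delta+o(1)$. Up to $o(1)$, the coefficients of this sum differ from those of $Y_0$ only at $k=0$ and $k=p$. Hence
$$|HM_p-Y_0|\le\sqrt{5\delta}+\sqrt{6\delta}+o(1).$$
Finally, $E|X_0-M_p|^2=\Gamma(q)-\Gamma(t_p)\le6\delta+o(1)$. By (2), $|X_0-M_p|\le\sqrt{6\delta}+o(1)$. The claim follows from $\|H\|\le3$ and $\sqrt5+4\sqrt6<13$. $\square$

**Lemma 6.** *With probability tending to one, $|r^0|\le\varepsilon_0$.*

*Proof.* Suppose first that $T>1/m$. By Lemma 2 and balance, $\big||P_j|-1\big|\le\delta+o(1)$. Proposition 3 gives
$$|HP_j\beta_j-C_j\beta_j|\le\delta+6/\sqrt N+o(1).$$
Since $mh\le\sqrt{2m}$, Lemma 5, (9) and (15) imply $|HZ_m-Y_m|\le\varepsilon_0/4+o(1)$. By Theorem 1 and Lemma 2,
$$3|u(Y_m)-Z_m|\le18\mu^{-3}/\sqrt m+o(1)\le\varepsilon_0/4+o(1).$$
Therefore $|Hu(y^0)-y^0|\le\varepsilon_0/2+o(1)$.

If $T=1/m$, the same bound follows from Lemma 5. Indeed, $u_0(y)$ is the mean of $u(Y_m)$ for the process started at $y$, so $|u_0(y)-u(y)|\le L/\sqrt m\le\varepsilon_0/12$.

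In both cases $|y^0|\le2+o(1)$ by Lemma 2. Replacing $u(y^0)$ by $x^0$ thus adds at most $12\mu+o(1)=\varepsilon_0/4+o(1)$. $\square$

It remains to pass from the normalized norm to the maximum norm. For an index set $S$, let $v_S$ be the vector $v$ with its components outside $S$ set to zero.

**Lemma 7.** *There is an absolute constant $c_0$ such that, with probability tending to one, the final space $\mathcal R$ satisfies*
$$|(H\xi)_S|\le c_0L\sqrt{\tau\log(3/\tau)}\,|\xi|\qquad\text{for all }\xi\in\mathcal R\text{ and all }S\text{ with }\#S\le\tau n .$$

*Proof.* Let $w_1,\dots,w_d$, with $d=O(\log n)$, be random vectors. Suppose that each is, given the past, centered Gaussian with covariance at most $\kappa^2I$. For fixed Euclidean unit vectors $a\in\mathbb R^d$ and $z\in\mathbb R^n$, successive conditioning in the moment generating function gives
$$\Pr\Big(\sum_ia_iz^Tw_i>t\Big)\le\exp\big(-t^2/(2\kappa^2)\big).$$
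There are at most $(3/\tau)^{\tau n}$ supports $S$ of size $\lfloor\tau n\rfloor$. The unit spheres for $a$ and for $z$ supported on $S$ have $\frac14$-nets of sizes at most $9^d$ and $9^{\tau n}$. A union bound shows that, with probability tending to one,
$$\Big|\Big(\sum_ia_iw_i\Big)_S\Big|\le c\,\kappa\sqrt{\tau\log(3/\tau)}\,\|a\|_2 \tag{17}$$
for all $a$ and $S$, with $c$ absolute. This also holds with $\tau=1$.

Write $\xi=\sum a_ib_i$ in the basis of all right queries, so that $\|a\|_2=|\xi|$. Let $g_i$ be the vectors returned by these queries. Since $Hb_i-g_i\in\mathcal L$, we have
$$H\xi=\sum_ia_ig_i+w,\qquad w\in\mathcal L .$$
The first term obeys (17) with $\kappa=1$. The case $\tau=1$ and $\|H\|\le3$ show that $|w|$ is at most an absolute constant times $|\xi|$.

There are $O(1)$ left queries. Each occurs with a positive grid value of $\theta$ and, with probability tending to one, with $|\hat P|\ge1/2$. By (14), up to an error $o(1)|w|$, the vector $w$ is a combination of the vectors $\lambda_k/\theta$ whose coefficient vector has Euclidean norm at most $2|w|$. These vectors are conditionally centered Gaussian with covariance at most $\|\hat P\|^2I\preceq4L^2I$. Applying (17) to them completes the proof. $\square$

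**Theorem 3.** *Fix $\varepsilon\in(0,1]$. Let $K\subseteq[-1,1]^n$ be nonempty, closed and convex, let $F_0:K\to\mathbb R^n$ be continuous and monotone, and let $\sigma>0$. Let $G$ have independent $N(0,1/n)$ entries, drawn after these data are fixed.*

*Then Algorithm 1 returns an $\varepsilon\sigma$-solution for $F_0+\sigma G$ with probability tending to one as $n\to\infty$, uniformly in $K,F_0,\sigma$. The probability is over $G$ and the random choices of the algorithm. The algorithm uses $O(n^{k(\varepsilon)})$ operations and calls to Algorithm A, where $k(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.*

*Proof.* We keep the normalization $\sigma=1$. Assume $\|H\|\le3$ and the conclusions of Lemmas 6 and 7. In (S.3),
$$r^{k+1}=(r^k-d^k)-H(x^{k+1}-x^k),\qquad|x^{k+1}-x^k|\le(|d^k|+2/n)/\gamma .$$
Hence
$$|r^{k+1}|\le|r^k|+3(|d^k|+2/n)/\gamma. \tag{18}$$

Suppose that $|r^{k+1}|\le\gamma\sqrt\tau$. Then the support $S$ of $d^{k+1}$ has at most $\tau n$ elements. Since $\|r^k-d^k\|_\infty\le\gamma$ and $x^{k+1}-x^k\in\mathcal R$, Lemma 7 and the choice of $\tau$ give
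$$|d^{k+1}|\le\big|(H(x^{k+1}-x^k))_S\big|\le|d^k|/2+1/n. \tag{19}$$

Initially $|d^0|\le|r^0|\le\varepsilon_0$. For large $n$, induction with (18) and (19) shows that, throughout (S.3),
$$|r^k|\le\Big(1+\frac6\gamma\Big)\varepsilon_0+\frac{12k}{\gamma n}\le\gamma\sqrt\tau,\qquad|d^k|\le2^{-k}\varepsilon_0+\frac2n .$$
At the last iteration $|d^k|\le3/n$, and so $\|r^k\|_\infty\le\gamma+3/\sqrt n$. The selected run does at least as well. By Proposition 1, its output is a $(2\gamma+4/\sqrt n)$-solution, hence an $\varepsilon$-solution for large $n$.

There are $O(1)$ runs. Each makes $O(n^2)$ uses of Lemma 3 and $O(\log n)$ queries. As $m$ is bounded by a polynomial in $1/\varepsilon$, the operation count follows. $\square$

For complementarity problems, Algorithm A can be made explicit.

**Corollary 1.** *In Theorem 3, let $K$ be a box and let $F_0$ have a known Lipschitz constant $L_0$. For fixed $\varepsilon$, the number of operations and evaluations of $F_0$ can be made polynomial in $n$ and $L_0/\sigma$, with all evaluations in $K$. With probability tending to one, the output satisfies $\|\Phi(x)\|_\infty\le4\varepsilon\sigma$, where $\Phi$ is the Fischer–Burmeister operator of [7].*

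*Proof.* The subproblem map $F_y(x)=F_0(x)/\sigma+\gamma x-y$ is $\gamma$-strongly monotone and has Lipschitz constant $\ell=L_0/\sigma+\gamma$. The feasible iteration
$$x^+=\Pi_K\big(x-\gamma\ell^{-2}F_y(x)\big)$$
contracts with factor $(1-\gamma^2/\ell^2)^{1/2}$. By the characterization of the projection, $x^+$ is an $\alpha$-solution for $F_y$ with $\alpha=(\ell+\ell^2/\gamma)\|x^+-x\|_2$. Thus $O((\ell/\gamma)^2\log(n\ell/\gamma))$ iterations implement Algorithm A.

The operator $\Phi$ vanishes at exact solutions. Each of its components is $4$-Lipschitz in the corresponding component of $F$, because it nests two Fischer–Burmeister functions, each $2$-Lipschitz in either argument. Comparing $F$ with $F+e$ gives the last claim. $\square$

These results concern polynomial-time approximability, and the exponent is far too large for practical use. They bound the residual rather than the distance to an exact solution. We leave open whether the exponent can be made independent of $\varepsilon$ for arbitrary $F_0$, and whether exact solutions can be found in polynomial time for affine problems on a box.
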